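Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# The Convergence Exponent of Accelerated Gradient Descent with Linesearch for Weakly Quasiconvex Functions with Hölder Gradient

**Abstract**—The accelerated linesearch method ALSM is studied without restarts and without a target accuracy. The objective is γ-weakly quasiconvex, has a ν-Hölder gradient ($0<\gamma,\nu\le1$), and has a bounded initial level set. All linesearches are exact and global. The dimension-free worst-case error after $N$ iterations is shown to be of exact order $N^{-p}$, where $p=\max\{\nu,\ 2\gamma\nu/(\gamma+\nu-\gamma\nu)\}$. This exponent is optimal only for $\gamma=\nu=1$. A modification is proposed that also makes two linesearches per iteration and needs only a starting point. It attains the optimal exponent $(1+3\nu)/2$ on all these classes at once.

The first optimal methods for smooth convex minimization, due to Nemirovski [1], solved a two- or three-dimensional auxiliary problem at every step. Guminov, Nesterov, Dvurechensky, and Gasnikov [2] (see also [3]) obtained the same rate from two exact linesearches. Their method ALSM uses no constants of the problem. Outside the smooth convex class, however, they modify it. For Hölder gradients they add a target accuracy ε, as in [4]. For γ-weakly quasiconvex functions they add restarts that use γ and the optimal value. We ask what the unmodified method does on these classes, and whether two linesearches per iteration can give the optimal rate without such information.

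Let $f:\mathbb R^n\to\mathbb R$ be differentiable, with a minimizer $x_*$ and $f_*=f(x_*)$. Suppose that, for some $\gamma,\nu\in(0,1]$ and all $x,y$,

$$\gamma(f(x)-f_*)\le\langle\nabla f(x),x-x_*\rangle,\qquad \|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu. \tag{1}$$

The norm is Euclidean. Convex functions satisfy the first inequality with $\gamma=1$. For the starting point $x^0$, put

$$R=\|x^0-x_*\|,\qquad D=\sup\{\|x-x_*\|:\ f(x)\le f(x^0)\},$$

and assume that $D<\infty$.

**Algorithm 1: ALSM** [2]

**Input:** $x^0$

1. $v^0=x^0$, $A_0=0$
2. **for** $k=0,1,\dots$ **do**
3. &emsp; Let $y^k$ minimize $f$ on the segment $[x^k,v^k]$; set $g_k=\nabla f(y^k)$
4. &emsp; Let $x^{k+1}$ minimize $f$ on the ray $\{y^k-tg_k:t\ge0\}$; set $\delta_k=f(y^k)-f(x^{k+1})$
5. &emsp; Find $a_{k+1}>0$ from $a_{k+1}^2\|g_k\|^2=2A_{k+1}\delta_k$, where $A_{k+1}=A_k+a_{k+1}$
6. &emsp; $v^{k+1}=v^k-a_{k+1}g_k$
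7. **end for**

If $g_k=0$, then $y^k$ is a minimizer by (1), and the method stops. On differentiable functions, Algorithm 1 coincides with the universal method ULSM of [2] run with $\varepsilon=0$.

Let $W_N(\gamma,\nu)$ be the supremum of $(f(x^N)-f_*)/(MD^{1+\nu})$ over all dimensions, all functions satisfying (1), and all runs of Algorithm 1.

**Theorem 1.** *For all $\gamma,\nu\in(0,1]$ there are $c,C>0$, depending only on $\gamma$ and $\nu$, such that*

$$cN^{-p}\le W_N(\gamma,\nu)\le CN^{-p}\quad(N\ge1),\qquad p=\max\Big\{\nu,\ \frac{2\gamma\nu}{\gamma+\nu-\gamma\nu}\Big\}.$$

*For $\gamma=1$, the lower bound is attained on a convex function of two variables. For $\gamma<1$, it is attained in dimension $N+2$. In both examples, every linesearch has a unique solution.*

For convex functions, $p=2\nu$. The optimal exponent for first-order methods is $(1+3\nu)/2$ [5, 6], which is larger for every $\nu<1$. Thus, setting $\varepsilon=0$ in ULSM destroys its optimality. For Lipschitz gradients, $p=\max\{1,2\gamma\}$, so dropping the restarts costs a power of $N$ for every $\gamma<1$. For $\gamma\le\nu/(1+\nu)$, acceleration disappears, since the exponent ν follows from the descent in line 4 alone.

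The closest negative result known to us is that of Kuruzov, Dorofeev, and Gasnikov [7]. They show that the subspace method SESOP [8] is not uniformly accelerated on strongly convex functions. Their bounds concern gradient sums whose weights are fixed in advance, whereas ALSM computes its weights from function values.

Next, we modify line 5. The target accuracy is replaced by a term built from the distance that $v$ has travelled.

**Algorithm 2**

**Input:** $x^0$

1. $x=x^0$
2. **for** $m=0,1,\dots$ and, for each $m$, **for** $j=1,\dots,\lfloor2^{m/2}\rfloor$ **do**
3. &emsp; $\lambda=2^{1-j}$, $T=\lfloor2^m/j^2\rfloor$, $v=x^0$, $A=r=0$
4. &emsp; **repeat** $T$ **times**
5. &emsp;&emsp; Let $y$ minimize $f$ on $[x,v]$; set $g=\nabla f(y)$
6. &emsp;&emsp; Let $x$ minimize $f$ on $\{y-tg:t\ge0\}$; set $\delta=f(y)-f(x)$
7. &emsp;&emsp; Find $a>0$ from $a^2\|g\|^2=2\lambda(A+a)\delta+r^2/(4T)$
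8. &emsp;&emsp; $A=A+a$, $v=v-ag$, $r=\max\{r,\|v-x^0\|\}$
9. &emsp; **end repeat**
10. **end for**

**Theorem 2.** *Let $x^N$ be the point $x$ after $N$ executions of lines 5–8. If (1) holds and $D<\infty$, then, for all $N\ge1$,*

$$f(x^N)-f_*\le\frac{C_0}{\nu}\,M\Big(\frac R\gamma\Big)^{1+\nu}\Big(\frac{\log_2^2(4/\gamma)}{N}\Big)^{\frac{1+3\nu}2},$$

*where $C_0$ is an absolute constant.*

For $\nu=1$, this is $O(MR^2\gamma^{-2}N^{-2}\log^4(4/\gamma))$. The restart bound of [2] has $\gamma^{-3}$ and the radius of the level set, and it requires γ and $f_*$. The factor $\gamma^{-2}$, which is optimal for deterministic first-order methods [9], was previously obtained either with γ known [9] or by two- or three-dimensional nonconvex searches [10].

For convex functions, several universal methods are known. They use searches of dimension two or three [11, 12], take the target accuracy as an input [4, 13], or allow logarithmic factors [14]. An anytime parameter-free method for convex functions with a growth condition is given in [15]. The use of the travelled distance $r$ as an estimate of $R$ comes from [16] and was combined with acceleration in [14]. Scaling the step of $v$ by γ appears in [9]. What is new in Theorem 2 is that the two terms in line 7 together remove both the initial distance guess and the logarithm associated with it, and that γ need not be known.

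We turn to the proofs. Put $q=1+1/\nu\ge2$, $\Delta_k=f(x^k)-f_*$, and $\varphi_k=f(y^k)-f_*$. In both algorithms, the first linesearch gives $\varphi_k\le\Delta_k$ and $\langle g_k,v^k-y^k\rangle\ge0$. Comparing the second linesearch with a step of length $(\|g_k\|/M)^{1/\nu}$ bounds $\delta_k$ from below. Hence

$$\langle g_k,v^k-x_*\rangle\ge\gamma\varphi_k,\qquad \delta_k\ge\frac{\|g_k\|^q}{qM^{1/\nu}}. \tag{2}$$

Since $\Delta_{k+1}=\varphi_k-\delta_k$, for every $\lambda>0$ the quantity $\Phi_k=\lambda A_k\Delta_k+\frac12\|v^k-x_*\|^2$ satisfies

$$\Phi_{k+1}\le\Phi_k+(\lambda-\gamma)a_{k+1}\varphi_k+\tfrac12a_{k+1}^2\|g_k\|^2-\lambda A_{k+1}\delta_k. \tag{3}$$

In the proof of Theorem 1, the constants $c,C$ and those implied by $\asymp$ depend only on γ and ν.

**Proof of the upper bound in Theorem 1.** The method is invariant under scaling, so let $M=D=1$. Assume that $\Delta_N>0$. Then $\varphi_k\le1$ and, by (1), $\|g_k\|\ge\gamma\varphi_k$.

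By (2), $\Delta_{k+1}\le\varphi_k-c\varphi_k^q$. Therefore $\Delta_{k+1}^{-1/\nu}\ge\Delta_k^{-1/\nu}+c$, and $\Delta_N\le CN^{-\nu}$.

Next, $a_{k+1}^2/A_{k+1}=2\delta_k/\|g_k\|^2\ge c\Delta_N^{q-2}$ for $k<N$. Since $\sqrt{A_{k+1}}-\sqrt{A_k}\ge a_{k+1}/(2\sqrt{A_{k+1}})$, we obtain

$$A_N\ge cN^2\Delta_N^{1/\nu-1}. \tag{4}$$

It remains to prove that

$$\Delta_N\le CA_N^{-\gamma}, \tag{5}$$

because (4) and (5) give $\Delta_N^{1/\gamma+1/\nu-1}\le CN^{-2}$.

Put $u_k=a_{k+1}\varphi_k$ and $E_k=\frac12+(1-\gamma)\sum_{i<k}u_i$. Inequality (3) with $\lambda=1$ gives $A_k\Delta_k\le E_k$. Moreover,

$$\gamma^2u_k^2\le a_{k+1}^2\|g_k\|^2\le2A_{k+1}\varphi_k\le2E_k+2u_k.$$

Thus $z_k=u_k/E_k$ satisfies $z_k\le CE_k^{-1/2}$, and $E_{k+1}\le CE_k$. It follows that

$$(1-\gamma)z_k^2=z_k\frac{E_{k+1}-E_k}{E_k}\le C\big(E_k^{-1/2}-E_{k+1}^{-1/2}\big).$$

For $k\ge1$ we also have $z_k\le a_{k+1}/A_k$. Using $z\le\ln(1+z)+z^2/2$, we get

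$$\ln\frac{E_{k+1}}{E_k}\le(1-\gamma)z_k\le(1-\gamma)\ln\frac{A_{k+1}}{A_k}+C\big(E_k^{-1/2}-E_{k+1}^{-1/2}\big).$$

If $A_N<1$, then (5) is trivial. Otherwise, let $k_0$ be the first index with $A_{k_0}\ge1$. Then $E_{k_0-1}\le3/2$, so $E_{k_0}\le C$. Summing from $k_0$ gives $E_N\le CA_N^{1-\gamma}$, which implies (5). ∎

**Proof of the lower bound for $\gamma=1$.** Two long steps will leave $v$ behind. The method then zigzags like steepest descent until $v$ catches up.

Let $P(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. Put $w=1/(8N^2)$. For $x=(\xi,\eta)$, define

$$\begin{aligned}f(x)={}&\frac{\xi+\eta}2+2wP\Big(\frac{|\xi-\eta|}{2w}\Big)+P\big(\tfrac12+\xi-w+40(\eta-1)\big)\\&+P\big(1+80(\xi-2)-39.5(\eta-1)\big)+2P(\|x\|-3).\end{aligned}$$

This function is convex. Its gradient is bounded by an absolute constant and is $O(1/w)$-Lipschitz, so (1) holds with $M\le CN^{2\nu}$. The last three terms vanish on the square $[-2,w]^2$.

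Start from $x^0=(2,1)$. We have $f(x^0)<5$ and $f(x)\ge\|x\|-7$, so $D\le24$. Consider the points

$$x^1=(w,1),\quad x^2=(w,0),\quad x^3=(-w,0),\quad x^4=(-w,-2w),\ \dots$$

From $x^2$ on, they form a staircase with steps of length $2w$. The gradients at $x^0,x^1,x^2,x^3,\dots$ are

$$(82.5,0),\quad(0,21.5),\quad(1,0),\quad(0,1),\quad(1,0),\ \dots$$

Each $x^{k+1}$ lies on the antigradient ray from $x^k$ and has its gradient orthogonal to that ray. Near $x^{k+1}$, the function is strictly convex along the ray. Hence line 4 returns $x^{k+1}$ whenever $y^k=x^k$. The decreases are $\delta_0<4$, $\delta_1<2$, and $\delta_k=w$ for $k\ge2$.

It remains to check that $y^k=x^k$. This is clear for $k=0$. It holds for $k=1$ because $[x^1,v^1]$ lies on the first ray. Line 5 gives $a_1<0.0012$ and $a_2<0.01$, so both coordinates of $v^2$ exceed $0.78$. For $k\ge2$, we have $a_{k+1}^2=2wA_{k+1}$. Thus, for $k\le N$,

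$$\sqrt{A_k}\le\sqrt{A_2}+N\sqrt{2w}<0.61.$$

Both coordinates of $v^k$ therefore exceed $0.4$, while those of $x^k$ are at most $w$. So $\langle\nabla f(x^k),v^k-x^k\rangle>0$, and $y^k=x^k$ by convexity.

Finally, $f(x^N)\ge-Nw>-1$ and $f_*\le f(-2,-2)=-2$. Hence $W_N(1,\nu)\ge cN^{-2\nu}$. ∎

**Proof of the lower bound for $\gamma<1$.** The class (1) grows as γ decreases, and $p=\nu$ at $\gamma=\nu/(1+\nu)$. We may therefore assume that $\gamma\ge\nu/(1+\nu)$. Put

$$\kappa=\frac{2\nu(1-\gamma)}{\gamma+\nu-\gamma\nu}\in(0,1],\qquad\text{so that}\qquad p=\frac{\kappa\gamma}{1-\gamma}=\nu(2-\kappa).$$

We prescribe a trajectory and then build a function with a narrow valley from $x_*=0$ to each iterate.

*1. The trajectory.* Let $e_*,e_0,\dots,e_N$ be an orthonormal basis of $\mathbb R^{N+2}$, and let $h>0$ be a small absolute constant. Set

$$x^0=y^0=v^0=e_*+e_0,\quad n_0=e_0,\quad s_0=h_0=1,$$
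$$v^1=e_*,\quad d_1=-e_0,\quad x^1=y^1=v^1+d_1.$$

For $1\le k\le N$, put $h_k=h$, $c_k=\langle v^k,d_k\rangle$, $\pi_k=v^k-c_kd_k$, and

$$n_k=\frac{h\pi_k}{\|\pi_k\|^2}+\Big(1-\frac{h^2}{\|\pi_k\|^2}\Big)^{1/2}e_k,\qquad s_k=\begin{cases}3h,&\|v^k\|^2\le1-3h^2,\\ hk^{\kappa-1}&\text{otherwise},\end{cases}$$

$$v^{k+1}=v^k-s_kn_k,\qquad d_{k+1}=\frac{d_k-n_k}{\sqrt2},$$
$$y^{k+1}=v^{k+1}+d_{k+1},\qquad x^{k+1}=v^{k+1}+\sqrt2\,d_{k+1}.$$

Then $n_k$ and $d_k$ are orthonormal, and $\langle n_k,v^k\rangle=\langle n_k,y^k\rangle=h_k$. Also, $y^k\in[x^k,v^k]$ and $x^{k+1}=y^k-(1+s_k)n_k$. For $k\ge1$,

$$\|v^{k+1}\|^2=\|v^k\|^2-2hs_k+s_k^2,\qquad c_{k+1}=(c_k-h+s_k)/\sqrt2. \tag{6}$$

Induction gives, for $k\ge1$ and $j\ge0$,

$$1-4h^2\le\|v^k\|^2\le1,\qquad|c_k|\le5h,\qquad|\langle v^k,e_j\rangle|\le5h. \tag{7}$$

For the last bound, observe that $v^{k+1}$ is a convex combination of $v^k$ and $c_kd_k$, plus a multiple of the new vector $e_k$ of length at most $3h$. In particular, $n_k$ is well defined and $\|n_k-e_k\|\le2h$.

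*2. Separation.* Call $y^0,\dots,y^N$ and $x^2,\dots,x^{N+1}$ *sites*. The *search sets* are the rays $\Gamma_k=\{y^k-tn_k:t\ge0\}$, $0\le k\le N$, and the segments $\Sigma_k=[x^k,v^k]$, $2\le k\le N$. The *own* sites of $\Gamma_k$ are $y^k$ and $x^{k+1}$; those of $\Sigma_k$ are $x^k$ and $y^k$.

We claim that, for small $h$, there is an absolute $\alpha_0>0$ with the following property. Seen from the origin, each site makes an angle at least $\alpha_0$ with every other site, and with every point of a search set of which it is not an own site.

Define $\bar d_1=-e_0$ and $\bar d_{k+1}=(\bar d_k-e_k)/\sqrt2$. Then $\|d_k-\bar d_k\|\le5h$. The coordinates of $\bar d_k$ are nonpositive, and their absolute values sum to less than 3. Each point in question has the form $z=v^k+\sigma d_k+\tau n_k$ with $k\ge1$; for $\Gamma_0$ we take $k=1$ and $\tau=0$. Associate with it the model point $\bar z=e_*+\sigma\bar d_k+\tau e_k$. By (7) and $\langle v^k,v^{k'}\rangle\le1$,

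$$\|z\|=(1+O(h))\|\bar z\|,\qquad\langle z,z'\rangle\le\langle\bar z,\bar z'\rangle+O(h)\|\bar z\|\|\bar z'\|.$$

So it suffices to prove the claim for the model points. They lie in the hyperplane $\langle e_*,\cdot\rangle=1$, and the model sites have norm at most $\sqrt3$. It is therefore enough to show that the relevant distances are at least $1/4$.

Subtract $e_*$. The sites become $e_0$, $\bar d_j$, and $\sqrt2\bar d_j$. The set $\Gamma_0$ becomes part of $\mathbb Re_0$, the other rays become $\{\bar d_k-te_k\}$, and the segments become $[0,\sqrt2\bar d_k]$. We have $\langle\bar d_j,\bar d_k\rangle=2^{-|j-k|/2}$, which separates the sites with $j\ge1$ from one another. The remaining cases are as follows.

- The point $e_0$ is at distance at least 1 from the nonpositive orthant.
- The vector $\bar d_j$ is at distance at least $1/\sqrt2$ from $\mathbb R\bar d_k$ if $j\ne k$, and from $\operatorname{span}\{\bar d_k,e_k\}$ if $j\notin\{k,k+1\}$.
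- The $\bar d_k$-coordinate equals 1 on the $k$th ray, $\sqrt2$ at $\sqrt2\bar d_k$, and $1/\sqrt2$ at $\bar d_{k+1}$.

This proves the claim. Fix $h$ so that, in addition, all sites have norms in $[1,2]$ and all points of the search sets have norms at least $1/2$.

*3. The values.* For a small $\varphi_0>0$ and $A_0=0$, define

$$a_{k+1}=\frac{s_kh_k}{\gamma\varphi_k},\quad A_{k+1}=A_k+a_{k+1},\quad\delta_k=\frac{s_k^2}{2A_{k+1}},\quad\Delta_{k+1}=\varphi_k-\delta_k. \tag{8}$$

Set $\varphi_1=\Delta_1$ and $\varphi_{k+1}=\Delta_{k+1}-2^{-k-2}/A_{k+1}$ for $k\ge1$. Put $B_k=A_k\varphi_k$ and $S_k=h\sum_{1\le i<k}s_i$. Then

$$B_1=1/\gamma-1/2,\qquad B_{k+1}=B_k+hs_k/\gamma-s_k^2/2-2^{-k-2}.$$

By (6) and (7),

$$B_k=(1/\gamma-1)S_k+b_k,\qquad 1/4\le b_k\le1/\gamma. \tag{9}$$

In particular, all the values are positive.

A step with $s_k=3h$ raises $\|v\|^2$ by exactly its contribution to $S$. Any other step lowers $\|v\|^2$ by at most twice its contribution. Since $\|v^k\|\le\|v^1\|$, the steps of the second kind account for at least a third of $S_k$. Together with $s_i\ge hi^{\kappa-1}$, this gives $1+S_k\asymp k^\kappa$.

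Next, $A_{k+1}/A_k=1+(S_{k+1}-S_k)/(\gamma B_k)$. The increments of $S$ are bounded, so (9) yields

$$\ln\frac{A_{k+1}}{A_k}=\frac1{1-\gamma}\ln\frac{1+S_{k+1}}{1+S_k}+O\Big(\frac{S_{k+1}-S_k}{(1+S_k)^2}\Big).$$

The error terms have a bounded sum, and $A_1=1/(\gamma\varphi_0)$. Consequently, for $k\ge1$,

$$A_k\asymp\varphi_0^{-1}k^{\kappa/(1-\gamma)},\qquad\varphi_k\asymp\varphi_0k^{-p},\qquad\frac{\delta_k}{\varphi_k}=\frac{s_k^2}{2(B_k+hs_k/\gamma)}\ge ck^{\kappa-2}. \tag{10}$$

These constants do not depend on $\varphi_0$ or $N$. Since $p/\nu=2-\kappa$ and $\delta_0=\gamma\varphi_0/2$, we conclude that

$$\delta_k\ge c\varphi_0^{-1/\nu}\varphi_k^q\qquad(k\ge0). \tag{11}$$

*4. The function.* Assign to each site $z$ a value $F_z$ and a linear form $\ell_z$ with $\ell_z(z)=1$.

- For $z=y^k$, take $F_z=\varphi_k$ and $\ell_z=\langle n_k,\cdot\rangle/h_k$. This form equals 1 on $\Sigma_k$ if $k\ge2$, and on $\Gamma_0$ if $k=1$.
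- For $z=x^{k+1}$ with $k\ge1$, take $F_z=\Delta_{k+1}$ and $\ell_z=\langle m_k,\cdot\rangle/\|m_k\|^2$, where $m_k=\pi_k-hn_k$. This form equals 1 on the plane $v^k+\operatorname{span}\{d_k,n_k\}$, which contains $\Gamma_k$ and $[x^{k+1},v^{k+1}]$.

In all cases, $\|\nabla\ell_z\|\le1/h$.

Let $K_z$ be the open cone with axis $z$ and half-angle $\alpha=\min\{\alpha_0/3,h/4\}$. These cones are disjoint, and $\ell_z(x)\ge\|x\|/4$ on $K_z$. Let $\chi_z(x)\in[0,1]$ be a fixed smooth function of the angle between $x$ and $z$, supported in $K_z$ and equal to 1 on the inner cone of half-angle $\alpha/2$. Let ω be smooth and nondecreasing, equal to 0 on $[0,\frac14]$ and to 1 on $[\frac12,\infty)$. With $\rho_z(x)=\operatorname{dist}(x,\mathbb Rz)$, define $f=f_1+f_2+f_3$, where

$$f_1=\sum_z\chi_z\rho_z^{1+\nu}+\Big(1-\sum_z\chi_z\Big)\|x\|^{1+\nu},$$
$$f_2=\omega(\|x\|)\sum_zF_z\chi_z\ell_z^\gamma,\qquad f_3=(\|x\|-2)_+^{1+\nu}.$$

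All three terms are nonnegative and vanish at 0. The first is homogeneous of degree $1+\nu$. The second is a nondecreasing radial factor times a function homogeneous of degree γ. The third is convex. Hence each satisfies $\langle\nabla f_i(x),x\rangle\ge\gamma f_i(x)$.

The gradient of $f_1$ is homogeneous of degree ν and is ν-Hölder on the unit sphere, hence everywhere. For $\varphi_0\le1$, the gradient and Hessian of $f_2$ are bounded. Since the cones are disjoint, these bounds do not depend on $N$. Thus (1) holds with $M\le C$, and $f_3$ ensures that $D\le3$. At the sites,

$$f(z)=F_z,\qquad\nabla f(y^k)=\gamma\varphi_kn_k/h_k.$$

*5. The linesearches.* A search set meets only the cones of its own sites. At its points outside their inner cones, $f\ge c_*:=\frac14\sin^2(\alpha/2)$. Take $\varphi_0<c_*$, so that such points are never selected. At its points in the inner cone of an own site $z$,

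$$f\ge F_z\ell_z^\gamma+\rho_z^{1+\nu}.$$

On $\Sigma_k$, both own forms equal 1 and $\varphi_k<\Delta_k$. Hence $y^k$ is the unique minimizer.

On $\Gamma_k$, in the inner cone of $x^{k+1}$, we have $f\ge\Delta_{k+1}$, with equality only at $x^{k+1}$. In the inner cone of $y^k$, the point $y^k-tn_k$ is at distance at least $t/2$ from the axis, so

$$f(y^k-tn_k)\ge\varphi_k(1-t/h_k)+(t/2)^{1+\nu}\ge\varphi_k-C\varphi_k^q.$$

By (11), this exceeds $\Delta_{k+1}$ once $\varphi_0$ is a sufficiently small constant depending on γ and ν. Hence $x^{k+1}$ is the unique minimizer on $\Gamma_k$. Since $[x^1,v^1]\subset\Gamma_0$, line 3 also returns $y^1=x^1$.

Finally, (8) gives $a_{k+1}\nabla f(y^k)=s_kn_k$ and $s_k^2=2A_{k+1}\delta_k$, which are lines 5 and 6. Algorithm 1 therefore follows the prescribed trajectory. By (10), $f(x^N)-f_*\ge\varphi_N\ge cN^{-p}$. ∎

**Proof of Theorem 2.** Consider one execution of lines 3–9 with $\lambda\le\gamma$. Index its variables by $k=0,\dots,T$, keeping the symbol $x^0=v^0$ for the original starting point. Let $\Delta>0$ be the error at its end. By (3) and line 7,

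$$\lambda A_k\Delta_k+\tfrac12\|v^k-x_*\|^2\le\tfrac12R^2+\tfrac18r_k^2.$$

Hence $\|v^k-x_*\|\le R+r_k/2$, which implies $r_k\le4R$ and $\|v^k-x_*\|\le3R$. Also, $\frac12R^2-\frac12\|v^k-x_*\|^2\le Rr_k$. Therefore

$$\lambda A_k\Delta\le\tfrac32Rr_k\le6R^2. \tag{12}$$

Put $\vartheta=\lambda\Delta/(6R\sqrt T)$. The second term in line 7 and (12) give $a_{k+1}\|g_k\|\ge r_k/(2\sqrt T)\ge2\vartheta A_k$. By (2), $\|g_k\|\ge\lambda\Delta/(3R)\ge2\vartheta$, so $a_{k+1}\|g_k\|\ge2\vartheta a_{k+1}$. Averaging these two bounds, we get

$$a_{k+1}\|g_k\|\ge\vartheta A_{k+1}.$$

The first term in line 7 and (2) give

$$a_{k+1}^2\ge\mu A_{k+1}\|g_k\|^{q-2},\qquad\mu=\frac{2\lambda}{qM^{1/\nu}}.$$

Multiplying by $a_{k+1}^{q-2}$ eliminates the gradient:

$$a_{k+1}^q\ge\mu\vartheta^{q-2}A_{k+1}^{q-1}.$$

By concavity,

$$A_{k+1}^{1/q}-A_k^{1/q}\ge\frac{a_{k+1}}{qA_{k+1}^{1-1/q}}\ge\frac{(\mu\vartheta^{q-2})^{1/q}}q.$$

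Thus $A_T\ge(T/q)^q\mu\vartheta^{q-2}$. Substituting this into (12) and raising to the power ν, we obtain

$$\Delta\le6q^{1+2\nu}M\Big(\frac R\lambda\Big)^{1+\nu}T^{-\frac{1+3\nu}2}\le\frac{48}\nu M\Big(\frac R\lambda\Big)^{1+\nu}T^{-\frac{1+3\nu}2}. \tag{13}$$

Now take $j=1+\lceil\log_2(1/\gamma)\rceil\le\log_2(4/\gamma)$, so that $\gamma/2<\lambda\le\gamma$. The value $f(x)$ never increases. If $N<8j^2$, the theorem follows from $f(x^0)-f_*\le MR^{1+\nu}$.

Otherwise, choose $m$ with $2^{m+2}\le N<2^{m+3}$. Rounds $0,\dots,m$ take fewer than $2^{m+2}$ iterations. Round $m$ includes this $j$, with $T\ge N/(16j^2)$. Inequality (13) completes the proof. ∎

The example for $\gamma<1$ uses the fact that the linesearches are global, as they are in [2], and its dimension grows with $N$. We do not know whether the exponent $p$ remains sharp for $\gamma<1$ with local linesearches or in a fixed dimension. If γ is known, (13) with $\lambda=\gamma$ has no logarithmic factor. Whether that factor can be removed for unknown γ, using only linesearches, remains open.
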